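# Exact power spectra and a gap in the critical exponents of block random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near an instability, the fluctuations of a neural network concentrate at particular frequencies and in few directions. Grammenos and Hristopulos recently computed both effects for two populations that share one Gaussian orthogonal ensemble (GOE) matrix. There the power spectrum diverges with exponent $\gamma=1/2$ and the effective dimensionality vanishes with exponent $\delta=3/2$. We obtain exact large-$N$ formulas for any fixed number of equally sized populations, with arbitrary local couplings and with blocks that are arbitrary linear combinations of independent Wigner matrices with finite fourth moments. At an isolated critical frequency the exponents obey $2-\gamma\le\delta\le3\gamma$, so the block-GOE values are extremal. If the blocks share one Wigner matrix, or if the critical frequencies are nondegenerate, then $\gamma=1/2$ or $\gamma\ge1$, and this gap is sharp. Under the same hypothesis, bounded variance at the edge of instability forces the block-GOE exponents and a $|\tau|^{-1/2}$ autocovariance. In real networks with a net leak and linearly independent random blocks, every nonzero critical frequency has instead $(\gamma,\delta)=(2\nu,4\nu)$ for an integer $\nu\ge1$.

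## I. Introduction

According to the *critical brain hypothesis*, neural circuits work close to an instability, where correlations are strong and long lived. Calvo *et al.* [1] argued that this proximity should be measured frequency by frequency. They proposed the *block-GOE* network as a model that becomes critical at a nonzero frequency.

Grammenos and Hristopulos [2] solved that model. Their main theorem gives the *network-averaged power spectrum* (NAPS) in closed form. At the edge of instability the NAPS diverges as $|\omega-\omega_C|^{-1/2}$, the *normalized effective dimensionality* (NED) vanishes as $|\omega-\omega_C|^{3/2}$, and the *network-averaged autocovariance* (NAAC) decays as $|\tau|^{-1/2}$. The variance stays finite, unlike in networks with independent couplings. Their calculation needs a normal drift matrix whose four random blocks are multiples of one symmetric matrix. It does not cover a general Wilson–Cowan coupling, unequal time constants, or imperfectly correlated blocks, and it does not say which other networks share these exponents.

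We remove these restrictions and obtain three groups of results. First, we express the NAPS and NED of a general block Wigner network with $p$ populations through one $p\times p$ matrix equation (Theorems 1 and 3). Second, we show that the NAPS exponent is never below $1/2$, and that the value $1/2$ forces the NED exponent $3/2$. For networks with one shared matrix, and at nondegenerate critical frequencies of all others, no NAPS exponent lies strictly between $1/2$ and $1$. In these cases bounded variance alone implies all three power laws of Ref. [2] (Theorems 2, 4 and 6). Finally, we show that in real, leaky networks with linearly independent random blocks, those power laws cannot occur at a nonzero frequency (Theorem 5).

## II. Theoretical framework

The network has $p$ populations of $n$ neurons each, so $N=pn$. Its activity obeys

$$
\dot{\mathbf x}=\mathbf A_N\mathbf x+\boldsymbol\xi,\qquad
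\mathbf A_N=L\otimes I_n+\sum_{k=1}^d M_k\otimes J_k, \tag{1}
$$

where $\boldsymbol\xi$ is unit white noise and $L,M_1,\dots,M_d$ are fixed $p\times p$ matrices. The matrix $L$ contains the leak and the local couplings.

The $J_k$ are independent *Wigner matrices*. That is, $\sqrt n J_k$ is the upper left $n\times n$ corner of an infinite Hermitian array whose entries on and above the diagonal are independent and centered, with finite fourth moments. The diagonal entries are identically distributed. So are the entries above the diagonal, which have unit variance and are all real or all imaginary.

The network is *real* if $L$ is real and, for each $k$, the matrices $M_k$ and $J_k$ are both real or both imaginary. Imaginary terms supply the antisymmetric parts of the blocks, so Gaussian blocks with any degree of reciprocity are included. Theorems 1–4 also hold for complex networks. The model of Refs. [1,2] is

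$$
p=2,\quad d=1,\quad L=-I,\quad M_1=\frac\eta2\begin{pmatrix}1&-\kappa\\ \kappa&1\end{pmatrix}. \tag{2}
$$

**Definition 1 (NAPS, NED, NAAC).** Let $\mathrm{Tr}_N=N^{-1}\mathrm{Tr}$. The spectral density matrix is $\mathbf S(\omega)=[(i\omega-\mathbf A_N)^*(i\omega-\mathbf A_N)]^{-1}$. The NAPS is $\mathrm{Tr}_N\mathbf S(\omega)$, and the NED is $(\mathrm{Tr}_N\mathbf S)^2/\mathrm{Tr}_N\mathbf S^2$. For a stable real network the NAAC is $(2\pi)^{-1}\int e^{i\omega\tau}\,\mathrm{Tr}_N\mathbf S(\omega)\,d\omega$. We write $\mathbb E[\lambda^j(\omega)]$ for the large-$N$ limit of $\mathrm{Tr}_N\mathbf S^j(\omega)$, and $D(\omega)$ for that of the NED.

The large-$N$ limit of the drift is the operator

$$
\mathcal A=L\otimes1+\sum_kM_k\otimes s_k,
$$

where the $s_k$ are free semicircular variables (Appendix A). A point $z$ belongs to its spectrum exactly when the smallest singular value of $z-\mathbf A_N$ tends to zero almost surely.

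**Definition 2 (Regimes).** The network is *subcritical* if $\max\operatorname{Re}\operatorname{spec}\mathcal A<0$, and *critical* if this maximum is zero. A real number $\omega_C$ is a *critical frequency* if $i\omega_C\in\operatorname{spec}\mathcal A$. Its side $\sigma\in\{-1,1\}$ is *open* if $\omega_C+\sigma\varepsilon$ is noncritical for all small $\varepsilon>0$.

For $\eta=1$ the network (2) is critical, with $\omega_C=\pm\kappa$ and all sides open. As in Ref. [2], the limit $N\to\infty$ is taken first. At noncritical frequencies the limiting observables are continuous in $L$ and $M_k$. Their values for a critical network are therefore the limits from the subcritical regime.

**Definition 3 (Admissible solution).** For a $p\times p$ matrix $G$, put $B_k=GM_k$ and define two linear maps on $p\times p$ matrices,

$$
\Phi(Y)=\sum_kB_kYB_k^*,\qquad \Psi(Y)=\sum_kB_kYB_k .
$$

Let $r(G)$ be the spectral radius of $\Phi$. A solution of the Dyson equation

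$$
G\Big(z-L-\sum_kM_kGM_k\Big)=I \tag{3}
$$

is *admissible* if $r(G)<1$. In that case $Q$ and $P$ denote the unique solutions of the linear equations

$$
Q=GG^*+\sum_kB_kQB_k^*,\qquad P=I+\sum_kB_k^*PB_k. \tag{4}
$$

Several cases have been studied before. For independent couplings of strength $g$, Hu and Sompolinsky [3] found

$$
\mathbb E[\lambda(\omega)]=\frac1{1-g^2+\omega^2},\qquad D(\omega)=\Big(1-\frac{g^2}{1+\omega^2}\Big)^2 .
$$

At $g=1$ the exponents are thus $2$ and $4$. Partially symmetric couplings are treated in Refs. [3–5]. Erdős, Krüger and Renfrew [6] proved a formula for the trace of a product of two resolvents when the pairs of reciprocal couplings are independent and not perfectly correlated. Their hypotheses exclude the shared blocks of Eq. (2). Our Eq. (5) is the counterpart of their formula for correlated blocks.

Equation (3) and its solution on Fock space are standard [7,8]. The location of the spectrum of matrices such as (1) is studied in Refs. [9,10]. Miyagawa [11] characterizes the resolvent set of semicircular polynomials by square summability on Fock space. Part (i) of Theorem 1 is an explicit version of this principle, and we do not claim it as a new idea. Invertibility of semicircular pencils is also studied in Ref. [12], under a condition that excludes intertwiners.

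For Hermitian models with a flatness assumption, the only singularities of the density are square-root edges and cubic cusps [13]. Theorem 2 addresses the corresponding question for a non-normal drift at its stability boundary. In ensembles with a prescribed eigenvalue distribution, by contrast, critical exponents can be tuned continuously [14].

## III. Theoretical contributions

### A. Network-averaged power spectrum

**Theorem 1 (NAPS closed form).** Consider any network (1).

(i) Equation (3) has an admissible solution if and only if $z\notin\operatorname{spec}\mathcal A$. This solution, denoted $G(z)$, is unique.

(ii) If $z=i\omega\notin\operatorname{spec}\mathcal A$, the NAPS converges almost surely to

$$
\mathbb E[\lambda(\omega)]=\frac1p\operatorname{Tr}Q=\frac1p\operatorname{Tr}\big[(1-\Phi)^{-1}(GG^*)\big]. \tag{5}
$$

Appendix B contains the proof.

As an example, let $d=1$ and $L=-I$, and let $M_1=\sum_a\mu_a\Pi_a$ be diagonalizable with eigenprojections $\Pi_a$. Then $G=\sum_ag_a\Pi_a$, where $g_a$ is the root of $\mu_a^2g^2-(1+i\omega)g+1=0$ with $|\mu_ag_a|<1$. Hence

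$$
\mathbb E[\lambda(\omega)]=\frac1p\sum_{a,b}\frac{g_a\bar g_b\operatorname{Tr}(\Pi_a\Pi_b^*)}{1-\mu_a\bar\mu_bg_a\bar g_b}.
$$

For Eq. (2) the projections are orthogonal, and the two surviving terms are the two branches in Theorem 1 of Ref. [2]. A non-normal Wilson–Cowan matrix adds the terms with $a\ne b$.

**Definition 4 (Nondegeneracy and full disorder).** A critical frequency of a critical network is *degenerate* if $G_C=\lim_{\varepsilon\downarrow0}G(i\omega_C+\varepsilon)$ exists and the associated map $\Phi$ has $1$ as an eigenvalue of algebraic multiplicity at least two. Otherwise it is *nondegenerate*. The network has *full disorder* if the $M_k$ span all complex $p\times p$ matrices.

Full disorder means that the random parts of the $p^2$ blocks are linearly independent. They may still be strongly correlated.

**Theorem 2 (Exponent gap).** Let $\omega_C$ be a critical frequency of a critical network, and let $\sigma$ be an open side.

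(i) There are $q_\sigma>0$ and a rational number $\gamma_\sigma\ge1/2$ such that

$$
\mathbb E[\lambda(\omega_C+\sigma\varepsilon)]\sim q_\sigma\,\varepsilon^{-\gamma_\sigma}\qquad(\varepsilon\downarrow0). \tag{6}
$$

(ii) If $d=1$, or if $\omega_C$ is nondegenerate, then

$$
\gamma_\sigma=\tfrac12\qquad\text{or}\qquad\gamma_\sigma\ge1 .
$$

Under full disorder every critical frequency is nondegenerate.

The proof occupies Appendices D.1–D.4. Its main idea is that Eq. (3) has at most one admissible solution at each point, including points in the left half-plane. At a branch point, this limits the total angle over which the branches can be admissible. Stability requires a whole half-plane of admissible directions, and the two constraints together produce the gap.

The network (2) attains the lower end of the gap. The upper end is attained as well.

**Lemma 1 (Sharpness).** There is a real critical network with $p=d=4$ whose only critical frequencies are $\pm1$. They are nondegenerate and have $\gamma_\sigma=1$ on both sides.

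The network is constructed in Appendix D.5.

### B. Normalized effective dimensionality

The second moment requires the solution of one more linear equation.

**Theorem 3 (Second moment).** Let $z=i\omega\notin\operatorname{spec}\mathcal A$ and $Z=QP$. Then $1-\Psi$ is invertible, and $\mathrm{Tr}_N\mathbf S^2(\omega)$ converges almost surely to

$$
\mathbb E[\lambda^2(\omega)]=\frac1p\Big(2\operatorname{Re}\operatorname{Tr}\big[Z\,(1-\Psi)^{-1}(Z)\big]-\operatorname{Tr}Z^2\Big). \tag{7}
$$

Appendix C contains the proof. Equations (5) and (7) determine $D=\mathbb E[\lambda]^2/\mathbb E[\lambda^2]$.

**Theorem 4 (Exponent inequalities).** On an open side $\sigma$ of a critical frequency of any critical network,

$$
D(\omega_C+\sigma\varepsilon)\sim a_\sigma\,\varepsilon^{\delta_\sigma}\qquad(\varepsilon\downarrow0),
$$

where $a_\sigma>0$, $\delta_\sigma$ is rational, and

$$
2-\gamma_\sigma\le\delta_\sigma\le3\gamma_\sigma. \tag{8}
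$$

In particular, $\gamma_\sigma=1/2$ implies $\delta_\sigma=3/2$.

The proof is in Appendix D.1 and does not use nondegeneracy. The inequalities (8) define a wedge in the $(\gamma,\delta)$ plane, and the exponents of Ref. [2] form its vertex.

Under full disorder we can say more. Call the network *symmetrizable* if there is an invertible matrix $U$ such that $LU$ and all $M_kU$ are Hermitian. In that case $\mathbf A_N(U\otimes I_n)$ is Hermitian.

**Theorem 5 (Full disorder).** A real critical network with full disorder and $\operatorname{Tr}L<0$ has finitely many critical frequencies. Let $\omega_C$ be one of them, and suppose that $\omega_C\neq0$ or that the network is not symmetrizable. Then there are $q,a>0$ and an integer $\nu\ge1$ such that, as $\omega\to\omega_C$,

$$
\mathbb E[\lambda(\omega)]\sim q\,(\omega-\omega_C)^{-2\nu},\qquad D(\omega)\sim a\,(\omega-\omega_C)^{4\nu}. \tag{9}
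$$

Appendix D.4 contains the proof.

For instance, add to each of the four blocks in Eq. (2) its own independent GOE matrix, of any nonzero strength. The $M_k$ then include a multiple of every matrix unit, so the network has full disorder and is not symmetrizable. Every critical network obtained in this way obeys Eq. (9). The oscillatory square-root singularity of Ref. [2] thus depends on exact linear relations among the blocks.

### C. Network-averaged autocovariance function

Given a real critical network, replace $L$ by $L-\alpha I$ with $\alpha>0$. Let $C_\alpha(\tau)$ be the large-$N$ NAAC of the resulting subcritical network. Its mean variance per neuron is $C_\alpha(0)$.

**Theorem 6 (NAAC critical regime).** Consider a real critical network with $d=1$, or one whose critical frequencies are all nondegenerate. As $\alpha\downarrow0$, exactly one of the following holds.

(a) The variance $C_\alpha(0)$ tends to infinity.

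(b) There are finitely many critical frequencies, and $(\gamma_\sigma,\delta_\sigma)=(1/2,3/2)$ on both sides of each. Moreover, $C_\alpha(\tau)$ has a finite limit $C(\tau)$ for every $\tau$, and as $|\tau|\to\infty$,

$$
C(\tau)=\frac1{2\sqrt{\pi|\tau|}}\sum_{\omega_C}\sum_{\sigma=\pm1}q_\sigma(\omega_C)\cos\Big(\omega_C|\tau|+\frac{\sigma\pi}4\Big)+o\big(|\tau|^{-1/2}\big). \tag{10}
$$

Appendix E contains the proof. Inserting the amplitudes from Lemma 1 of Ref. [2] into Eq. (10) gives the leading term in Lemma 4 of that paper, including the phase lag $\frac12\arctan\kappa$.

## IV. Conclusions

The closed forms of Ref. [2] extend to all networks (1), normal or not. Within this class the block-GOE network has the weakest possible NAPS singularity, and that singularity fixes the rate at which the dimensionality collapses. With one shared matrix, or with nondegenerate critical frequencies, the block-GOE exponents are the only ones compatible with bounded variance. In real networks with full disorder and a net leak, they can occur only at zero frequency and only if the network is symmetrizable.

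We have not proved the gap at degenerate critical frequencies when $d\ge2$. There the exact formulas and the inequalities (8) still hold, but we do not know whether an exponent between $1/2$ and $1$ is possible.

## Appendix A: Notation and the large-$N$ limit

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,c',C$ denote positive constants that may change between lines.

Let $\mathcal F$ be the Hilbert space with orthonormal basis $e_w$, indexed by the words $w$ in the letters $1,\dots,d$, including the empty word $\emptyset$. Define $\ell_ke_w=e_{kw}$, so that $\ell_j^*\ell_k=\delta_{jk}$, and put $s_k=\ell_k+\ell_k^*$. For an operator $X$ on $\mathbb C^p\otimes\mathcal F$, define $p\times p$ matrices $X_w$ by

$$
X(v\otimes e_\emptyset)=\sum_wX_wv\otimes e_w .
$$

The state $\varphi(X)=p^{-1}\operatorname{Tr}X_\emptyset$ is a faithful trace on the $C^*$-algebra generated by the matrices and the $s_k$. It satisfies $\varphi(X^*X)=p^{-1}\sum_w\|X_w\|_F^2$.

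For $z\notin\operatorname{spec}\mathcal A$ put

$$
R=(z-\mathcal A)^{-1},\qquad f(z)=\varphi(RR^*),\qquad f_2(z)=\varphi\big((RR^*)^2\big).
$$

Set $f=+\infty$ on $\operatorname{spec}\mathcal A$.

Our only probabilistic input is the following result of Anderson [8, Theorems 1 and 2]. For every self-adjoint polynomial $F$ with matrix coefficients, almost surely the eigenvalue distribution of $F(J_1,\dots,J_d)$ converges weakly to the distribution of $F(s_1,\dots,s_d)$. In addition, all the eigenvalues eventually lie in any given neighborhood of $\operatorname{spec}F(s_1,\dots,s_d)$.

Applied to $(z-\mathbf A_N)^*(z-\mathbf A_N)$, this gives the almost sure limits

$$
\mathbb E[\lambda(\omega)]=f(i\omega),\qquad\mathbb E[\lambda^2(\omega)]=f_2(i\omega) \tag{A1}
$$

whenever $i\omega\notin\operatorname{spec}\mathcal A$.

The smallest singular value of $z-\mathbf A_N$ is $1$-Lipschitz in $z$, and $\|\mathbf A_N\|$ is almost surely bounded. For a subcritical network, a finite net therefore gives $\|(z-\mathbf A_N)^{-1}\|\le C/(1+|z|)$ on $\operatorname{Re}z\ge0$ for all large $N$. So $\mathbf A_N$ is eventually stable, and its NAPS converges at all frequencies simultaneously. Dominated convergence then yields

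$$
C_\alpha(\tau)=\frac1{2\pi}\int f(\alpha+i\omega)\,e^{i\omega\tau}\,d\omega. \tag{A2}
$$

For a word $w=w_1\cdots w_j$, let $B_w=B_{w_1}\cdots B_{w_j}$, let $B_w^*=(B_w)^*$, and let $\tilde w$ be the reversed word. Then

$$
\Phi^j(Y)=\sum_{|w|=j}B_wYB_w^*,\qquad\Psi^j(Y)=\sum_{|w|=j}B_{\tilde w}YB_w .
$$

By the Cauchy–Schwarz inequality, the norms of these maps with respect to $\|\cdot\|_F$ satisfy

$$
\|\Phi^j\|,\ \|\Psi^j\|\ \le\ \sum_{|w|=j}\|B_w\|_F^2=\operatorname{Tr}\Phi^j(I). \tag{A3}
$$

Thus the spectral radius of $\Psi$ is at most $r(G)$. Also, $r(G)<1$ if and only if $\sum_w\|B_w\|_F^2<\infty$. By iteration, this holds if and only if the second equation in (4) has a positive semidefinite solution. In that case

$$
Q=\sum_wB_wGG^*B_w^*,\qquad P=\sum_wB_w^*B_w .
$$

## Appendix B: First moment

### 1. Derivation

Let $G$ be an admissible solution at $z$. Put $\mathcal B=\sum_kB_k\otimes\ell_k$ and $\mathcal C=\sum_kB_k\otimes\ell_k^*$. Equation (3) says that $G(z-L)=I+\sum_kB_k^2$. Since $\mathcal C\mathcal B=\sum_kB_k^2$, we obtain

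$$
G(z-\mathcal A)=(1-\mathcal C)(1-\mathcal B).
$$

We have $\|\mathcal B^j\|^2=\|\sum_{|w|=j}B_w^*B_w\|$ and $\|\mathcal C^j\|^2=\|\Phi^j(I)\|$. Both are at most $\operatorname{Tr}\Phi^j(I)$, which decays exponentially. Hence $z-\mathcal A$ is invertible, with

$$
R=(1-\mathcal B)^{-1}(1-\mathcal C)^{-1}G. \tag{B1}
$$

Because $\mathcal C$ annihilates $\mathbb C^p\otimes e_\emptyset$, we get $R_w=B_wG$. In particular $G=R_\emptyset$, which proves uniqueness. Moreover $pf(z)=\sum_w\|B_wG\|_F^2=\operatorname{Tr}Q$. Together with Eq. (A1), this is Eq. (5).

Conversely, let $z\notin\operatorname{spec}\mathcal A$ and define $G=R_\emptyset$. Let $\mathcal F_k$ be the span of the words ending in $k$. The map $e_w\mapsto e_{wk}$ identifies $\mathcal A$ with its compression to $\mathbb C^p\otimes\mathcal F_k$. This subspace is coupled to its complement only through the entry $M_k$ between $e_k$ and $e_\emptyset$.

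Project the identity $(z-\mathcal A)R(v\otimes e_\emptyset)=v\otimes e_\emptyset$ onto $\mathcal F_k$ and onto $e_\emptyset$. This gives

$$
R_{wk}=R_wM_kG,\qquad (z-L)G-\sum_kM_kR_k=I .
$$

So $G$ is invertible, solves Eq. (3), and satisfies $R_w=B_wG$. The $R_w$ are square summable, so $G$ is admissible. This proves Theorem 1. ∎

### 2. Consequences

The formula $pf=\sum_w\|B_wG\|_F^2$ and the identity $G'(z)=-(R^2)_\emptyset$ give

$$
\|G\|_F^2\le pf,\qquad \operatorname{Tr}P\le p+pf\sum_k\|M_k\|^2,\qquad\|G'(z)\|\le pf. \tag{B2}
$$

For the second bound, write $B_{wk}=B_wGM_k$. For the third, apply Cauchy–Schwarz to $\langle R^*(u\otimes e_\emptyset),R(v\otimes e_\emptyset)\rangle$.

*The function $f:\mathbb C\to(0,\infty]$ is continuous.* Only points of the spectrum need checking. Suppose that $z_j\to z$ and that $f(z_j)$ is bounded. By Eq. (B2), $G$ and $P$ converge along a subsequence. The limits solve Eq. (3) and the second equation in (4), with $P\succeq0$. The limit of $G$ is thus admissible, and $z\notin\operatorname{spec}\mathcal A$.

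*The spectrum, $f$ and $f_2$ are semialgebraic.* Admissibility is the existence of $P\succeq0$ solving a polynomial equation, so this follows from the Tarski–Seidenberg theorem [15], using Eq. (7) for $f_2$. The critical frequencies therefore form a finite union of points and compact intervals. Also, a semialgebraic function of $\varepsilon>0$ has a convergent Puiseux expansion at $\varepsilon=0$.

*The function $G$ is algebraic.* The derivative of $G^{-1}+\sum_kM_kGM_k$ in the direction $XG$ is

$$
-G^{-1}(1-\Psi)(X). \tag{B3}
$$

By Eq. (A3), this derivative is invertible at admissible solutions. Near them the algebraic set (3) is a smooth curve, namely the graph of $G$.

## Appendix C: Second moment

Taking the adjoint of Eq. (B1) gives $(R^*)_y=G^*B_{\tilde y}^*$. The operator $(1-\mathcal C)^{-1}$ sends a sequence of coefficients $(X_y)$ to $(\sum_uB_uX_{\tilde uy})$. Hence the coefficients of $(1-\mathcal C)^{-1}GR^*$ are

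$$
\sum_uB_uGG^*B_u^*B_{\tilde y}^*=QB_{\tilde y}^* .
$$

Applying $(1-\mathcal B)^{-1}$, we find

$$
(RR^*)_x=\sum_{x=wy}B_wQB_{\tilde y}^*,
$$

where the sum runs over all ways of cutting $x$ into two possibly empty words.

Now expand $pf_2=\sum_x\|(RR^*)_x\|_F^2$. A pair of cuts splits $x$ as $wvy$, and the inner product of the two corresponding terms is

$$
\operatorname{Tr}\big[B_{\tilde y}B_{\tilde v}\,Q\,B_w^*B_w\,B_v\,Q\,B_{\tilde y}^*\big].
$$

These terms are absolutely summable because $\sum_w\|B_w\|_F^2<\infty$. Summing over $w$ and $y$ gives $\operatorname{Tr}[ZB_{\tilde v}ZB_v]$. Coincident cuts occur once. Distinct cuts occur in both orders, with complex conjugate contributions. Therefore

$$
pf_2=\operatorname{Tr}Z^2+2\operatorname{Re}\sum_{j\ge1}\operatorname{Tr}\big[Z\,\Psi^j(Z)\big].
$$

Since $\operatorname{Tr}Z^2$ is real and nonnegative, this is Eq. (7). Theorem 3 follows from Eq. (A1). ∎

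Equation (A3) also gives $\|(1-\Psi)^{-1}\|\le\operatorname{Tr}P$, so $pf_2\le2(\operatorname{Tr}Q)^2(\operatorname{Tr}P)^3$. By Eq. (B2),

$$
f_2\le Cf^2(1+f)^3. \tag{C1}
$$

## Appendix D: Behavior close to $\omega_C$

In subsections 1–4 the network is critical and $z_C=i\omega_C$.

### 1. Exponent inequalities

On an open side, $f$ and $D=f^2/f_2$ are positive semialgebraic functions of $\varepsilon$. They therefore have power-law asymptotics with rational exponents $\gamma$ and $\delta$. Since $f$ is continuous and $f(z_C)=\infty$, we have $\gamma>0$. Equation (C1) then gives $D\ge cf^{-3}$, so $\delta\le3\gamma$.

For the other inequality, let $z$ and $z+h$ lie outside the spectrum, and put $T=z-\mathcal A$. From $(T+h)^*(T+h)\preceq2(T^*T+|h|^2)$ we get

$$
\varphi\big((T^*T+|h|^2)^{-1}\big)\le2f(z+h).
$$

Also $x^{-1}\le(x+|h|^2)^{-1}+|h|^2x^{-2}$ for $x>0$. Hence

$$
f(z)\le2f(z+h)+|h|^2f_2(z).
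$$

Take $z=z_C+i\sigma\varepsilon$ and $z+h=z_C+i\sigma8^{1/\gamma}\varepsilon$. Then $f(z+h)/f(z)\to1/8$, so $f_2\ge c\varepsilon^{-2}f$ for small $\varepsilon$. Thus $D\le C\varepsilon^2f$, which means $\delta\ge2-\gamma$.

The two inequalities imply $\gamma\ge1/2$. This proves Theorem 4 and Theorem 2(i). ∎

### 2. The gap at a nondegenerate frequency

*Step 1: local parameter.* The function $G$ is algebraic and holomorphic in the right half-plane. By Puiseux's theorem there are an integer $m\ge1$ and a matrix function $g$, meromorphic near $0$, with

$$
G(z_C+t^m)=g(t)\quad\text{for small }t\text{ in the sector }\mathcal S=\{|\arg t|<\pi/(2m)\}.
$$

Choose $m$ minimal. Then $g(\zeta t)\not\equiv g(t)$ for every $m$th root of unity $\zeta\ne1$. By the identity theorem, $g(t)$ solves Eq. (3) at $z_C+t^m$ for all small $t\neq0$. An open side corresponds to a boundary ray of $\mathcal S$, and $g=G$ on that ray by continuity.

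If $g$ has a pole, then $\|G'\|\ge c|t|^{-m-1}$, and Eq. (B2) gives $\gamma_\sigma>1$. From now on let $g$ be holomorphic. Then $G_C=g(0)$ solves Eq. (3) and is invertible. We have $r(G_C)\le1$ by continuity, and Theorem 1 forces $r(G_C)=1$.

*Step 2: the leading eigenvalue.* We use the Perron–Frobenius theorem for positive maps [16]: the spectral radius is an eigenvalue of the map and of its adjoint, with positive semidefinite eigenvectors. At $G_C$ this eigenvalue is simple, by nondegeneracy. For all matrices $G$ near $G_C$, the number $r(G)$ is therefore the unique eigenvalue near $1$, and it is real analytic in $G$.

Let $Q_0$ and $P_0$ be these eigenvectors of $\Phi$ and of its adjoint at $G_C$, normalized by $\operatorname{Tr}(P_0Q_0)=1$. The eigenprojection is $Y\mapsto Q_0\operatorname{Tr}(P_0Y)$. Put $\Delta(t)=1-r(g(t))$. Since $G_CG_C^*$ and $I$ are positive definite, Eq. (4) gives

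$$
\Delta\,Q\to cQ_0,\qquad\Delta\,P\to c'P_0 \tag{D1}
$$

as $t\to0$ through admissible points. Thus $\Delta f$ has a positive limit. If $\Delta$ vanishes to order $j_\sigma$ along the boundary ray of the side $\sigma$, then

$$
\gamma_\sigma=j_\sigma/m .
$$

Let $h$ be the nonzero homogeneous term of lowest degree in the Taylor series of $\Delta$ in $(t,\bar t)$, and let $j$ be its degree. Then $j_\sigma\ge j\ge1$. The gap follows at once if $m\le2$ or $j\ge m$. It remains to treat

$$
m\ge3,\qquad j<m .
$$

*Step 3: reduction to one complex variable.* As a linear map, $Y\mapsto XYX'$ has trace $\operatorname{Tr}X\operatorname{Tr}X'$. Writing $\operatorname{tr}$ for the trace of such maps, we get

$$
|\operatorname{tr}\Psi^l|=\Big|\sum_{|w|=l}\operatorname{Tr}B_{\tilde w}\operatorname{Tr}B_w\Big|\le\sum_{|w|=l}|\operatorname{Tr}B_w|^2=\operatorname{tr}\Phi^l .
$$

For a map $\Lambda$ of spectral radius at most one, $(1-u)\sum_lu^l\operatorname{tr}\Lambda^l$ tends to the algebraic multiplicity of the eigenvalue $1$ as $u\uparrow1$. At $G_C$, the kernel of $1-\Psi$ therefore has dimension at most one. It is not trivial, since otherwise Eq. (B3) and the implicit function theorem would give $m=1$.

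Choose a linear functional $x$ of $G-G_C$ that is nonzero on the kernel of the derivative (B3). Apply the implicit function theorem to $x$ and to $p^2-1$ independent components of the Dyson equation. It shows that all solutions near $(G_C,z_C)$ have the form $G=\mathcal G(x,z-z_C)$, with $\mathcal G$ holomorphic. Hence

$$
\Delta(t)=\phi(x(t))+O(|t|^m),
$$

where $\phi(x)=1-r(\mathcal G(x,0))$ is real analytic and $x(t)$ is holomorphic.

Since $j<m$, neither $\phi$ nor $x(t)$ vanishes identically. Write $x(t)=x_0t^a+\cdots$ with $x_0\neq0$, and let $\phi_b$, of degree $b$, be the lowest homogeneous term of $\phi$. Then $h(t)=\phi_b(x_0t^a)$ and $j=ab$. Consequently

$$
a<m,\qquad h(e^{i\pi/a}t)=(-1)^bh(t). \tag{D2}
$$

*Step 4: counting angles.* Let $E$ be the set of angles $\theta$ with $h(e^{i\theta})>0$. If $\theta\in E$, then $g(\rho e^{i\theta})$ is admissible for all small $\rho>0$.

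Suppose that two distinct points of $E$ differ by a multiple of $2\pi/m$. The two rays give admissible solutions at the same values of $z$, and these coincide by Theorem 1. Then $g(\zeta t)\equiv g(t)$ for some $m$th root of unity $\zeta\neq1$, contrary to Step 1. So the $m$ rotations of $E$ by multiples of $2\pi/m$ are disjoint, and

$$
|E|\le2\pi/m. \tag{D3}
$$

The function $h(e^{i\theta})$ has finitely many zeros. If $b$ were odd, Eq. (D2) would give $|E|=\pi$, which contradicts Eq. (D3). So $b$ is even.

Since $\Delta>0$ on $\mathcal S$, the set $E$ contains the arc $|\theta|<\pi/(2m)$, up to finitely many points. By Eq. (D2), the same is true of the $2a$ rotations of this arc by multiples of $\pi/a$. These arcs have disjoint closures and total length $2a\pi/m$. Equation (D3) forces $a=1$, and it leaves no room for the open set $E$ outside the closed arcs.

Thus $h\ge0$ just inside $\mathcal S$ and $h\le0$ just outside. So $h$ vanishes on both boundary rays, and

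$$
j_\sigma\ge j+1 .
$$

Finally, $a=1$ implies $g'(0)\ne0$, so $\|G'\|\ge c|t|^{1-m}$. Along a ray of $\mathcal S$ with direction in $E$, Eq. (D1) gives $f\le C|t|^{-j}$. The last bound in Eq. (B2) yields $j\ge m-1$. Hence $j_\sigma\ge m$, that is, $\gamma_\sigma\ge1$. ∎

### 3. The gap for one shared matrix

Let $d=1$ and $M=M_1$. Then $\operatorname{spec}\mathcal A$ is the union of the spectra of $L+xM$ over $x\in[-2,2]$, and

$$
f(z)=\frac1{2\pi p}\int_{-2}^2\|(z-L-xM)^{-1}\|_F^2\sqrt{4-x^2}\,dx .
$$

Assume $\gamma_\sigma<1$. We show that $\gamma_\sigma\le1/2$.

Let $s_\varepsilon(x)$ be the smallest singular value of $z_C+i\sigma\varepsilon-L-xM$. It is Lipschitz in $x$ and $\varepsilon$. Each of the following situations would give $f\ge c/\varepsilon$, and is therefore excluded.

1. $s_\varepsilon(x)=O(\varepsilon)$ at a fixed $x\in(-2,2)$. Indeed, an interval of length $\varepsilon$ around $x$ contributes at least $c\varepsilon^{-2}\varepsilon$.
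2. $s_\varepsilon(x_\varepsilon)=O(\varepsilon^2)$ at points $x_\varepsilon\in[-2,2]$. Indeed, an adjacent interval of length $\varepsilon^2$ contributes at least $c\varepsilon^{-4}\varepsilon^3$.

By the first exclusion, $z_C$ is an eigenvalue of $L+xM$, $x\in[-2,2]$, only for $x=\pm2$. We treat $x=2$, since the other endpoint is identical. By the second exclusion the eigenvalue is semisimple, because a Jordan block would give $s_\varepsilon(2)=O(\varepsilon^2)$.

For small $y$, an analytic change of basis given by the Riesz projection splits $L+(2-y)M$ into two blocks. One has no eigenvalue near $z_C$. The other is $z_C-yK(y)$, with $K$ analytic. Hence $s_\varepsilon(2-y)$ is comparable to the smallest singular value of $i\sigma\varepsilon+yK(y)$.

If $K(0)$ were singular, then $s_\varepsilon(2-y)=O(\varepsilon)$ for $0\le y\le\sqrt\varepsilon$. This would give $f\ge c\varepsilon^{-5/4}$. If $i\sigma+bK(0)$ were singular for some $b>0$, then $s_\varepsilon(2-b\varepsilon)=O(\varepsilon^2)$. Both are excluded.

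So $i\sigma\varepsilon+yK(0)$ is invertible for all $\varepsilon,y\ge0$ that are not both zero. Homogeneity and compactness give $s_\varepsilon(2-y)\ge c(\varepsilon+y)$ for small $\varepsilon$ and $y$. Therefore

$$
f(z_C+i\sigma\varepsilon)\le C+C\int_0^\infty\frac{\sqrt y\,dy}{(\varepsilon+y)^2}=O(\varepsilon^{-1/2}).
$$

With Theorem 2(i), this gives $\gamma_\sigma=1/2$. ∎

### 4. Full disorder

If the $M_k$ span all matrices, then $\sum_k|u^*M_kv|^2\ge c|u|^2|v|^2$. Hence

$$
\Phi(Y)\succeq c\operatorname{Tr}(Y)\,GG^*\qquad(Y\succeq0).
$$

Taking $Y=GG^*$ gives $r(G)\ge c\|G\|_F^2$. So admissible solutions are bounded, and $G_C$ exists by Step 1 above.

At $G_C$, the map $\Phi$ sends nonzero positive semidefinite matrices to positive definite ones. The spectral radius of such a map is a simple eigenvalue, and $Q_0,P_0$ are positive definite [16]. This proves nondegeneracy and completes Theorem 2.

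Now assume the hypotheses of Theorem 5, including the one on $\omega_C$. In Steps 1–3 all matrices and maps are evaluated at $G=G_C$, and the $B_k$ span all matrices. Steps 2 and 3 adapt two techniques from the theory of matrix product states: the equality case for mixed transfer operators [17] and the gauge fixing of tangent vectors [18].

*Step 1: there is no $Y\ne0$ such that*

$$
B_kY=Y^*B_k^*\ \text{ for all }k,\qquad\Phi(Y-Y^*)=Y-Y^*. \tag{D4}
$$

Suppose that there is one. If $Yv=0$ with $v\neq0$, then $Y^*$ annihilates the vectors $B_k^*v$, which span $\mathbb C^p$. So $Y$ must be invertible. By Eqs. (3) and (D4), the matrix

$$
G(z_C-L)Y=Y+\sum_kB_k^2Y=Y+\Phi(Y^*)
$$

is Hermitian. With $U=Y(G^*)^{-1}$, it follows that $(z_C-L)U$ and all $M_kU$ are Hermitian.

Let a bar denote entrywise conjugation. Since $\bar M_k=\pm M_k$, the matrices $M_k\bar U$ are also Hermitian. Eliminating $M_k^*$ between the two relations gives

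$$
M_k\,\bar UU^{-1}=\bar U^*(U^*)^{-1}M_k .
$$

By linearity this holds with any matrix in place of $M_k$. So $\bar UU^{-1}$ and $\bar U^*(U^*)^{-1}$ are the same scalar, which must then be real.

Conjugating $(z_C-L)U$ now shows that $(-z_C-L)U$ is Hermitian. Hence $LU$ and $i\omega_CU$ are Hermitian, and the network is symmetrizable. By hypothesis, then, $\omega_C\ne0$. But this gives $U^*=-U$ and $LU=-UL^*$, so $\operatorname{Tr}L=0$, a contradiction.

*Step 2: $1-\Psi$ is invertible.* Suppose that $\Psi(X)=X\ne0$. Put

$$
a_k=Q_0^{-1/2}B_kQ_0^{1/2},\qquad b_k=P_0^{1/2}B_kP_0^{-1/2},\qquad W=Q_0^{-1/2}XP_0^{-1/2},
$$

and scale $X$ so that $\|W\|=1$. Then $\sum a_ka_k^*=\sum b_k^*b_k=I$ and $\sum a_kWb_k=W$. For $v$ in the nonzero subspace $\ker(I-W^*W)$,

$$
\sum_k|Wb_kv-a_k^*Wv|^2=\sum_k|Wb_kv|^2-|v|^2\le0 .
$$

So $Wb_kv=a_k^*Wv$ and $|Wb_kv|=|b_kv|$ for all $k$. The subspace is thus invariant under every $b_k$, and it equals $\mathbb C^p$.

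Hence $W$ is unitary and $Wb_k=a_k^*W$. The matrix $Y_1=P_0^{-1/2}W^{-1}Q_0^{1/2}$ satisfies $B_kY_1=Y_1B_k^*$, and so does $Y_1^*$. One of the Hermitian matrices $Y_1+Y_1^*$ and $i(Y_1-Y_1^*)$ is nonzero and satisfies Eq. (D4). This contradicts Step 1.

*Step 3: the leading coefficient in Eq. (7) is positive.* Put $Z_0=Q_0P_0$ and $X=(1-\Psi)^{-1}(Z_0)$. Define

$$
T_1=P_0^{-1}X^*,\qquad T_2=Q_0-T_1,\qquad V_k=T_1B_k^*+B_kT_2 .
$$

Using $\sum B_k^*P_0B_k=P_0$, we find $\sum_kB_k^*P_0V_k=\Psi(X)^*+Z_0^*-X^*=0$. Therefore

$$
\sum_kV_k^*P_0V_k=\sum_kB_kXV_k=\Phi(XT_1)+(X-Z_0)T_2 .
$$

Multiply by $P_0$ and take the trace. Since $\operatorname{Tr}[P_0\Phi(Y)]=\operatorname{Tr}[P_0Y]$ and $P_0Z_0T_1=Z_0^*X^*$, we obtain

$$
\sum_k\|P_0^{1/2}V_kP_0^{1/2}\|_F^2=2\operatorname{Re}\operatorname{Tr}(Z_0X)-\operatorname{Tr}Z_0^2=:\Theta .
$$

If $\Theta=0$, then every $V_k$ vanishes. For $Y=i(T_2+T_1^*)$ we then have $B_kY-Y^*B_k^*=i(V_k+V_k^*)=0$ and $Y-Y^*=2iQ_0$. This again contradicts Step 1, so $\Theta>0$.

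*Step 4: conclusion.* By Step 2 and Eq. (B3), $G$ extends holomorphically across $z_C$. The function $\Delta=1-r(G(i\omega))$ is thus real analytic near $\omega_C$. It is nonnegative, as a limit from the right half-plane. By Theorem 1 and continuity, its zeros are exactly the nearby critical frequencies.

If the critical frequencies contained a maximal interval of positive length, that interval would have a nonzero endpoint. The preceding steps apply there, and the analytic function $\Delta$ would vanish on one side only, which is impossible. So there are finitely many critical frequencies.

It follows that $\Delta\sim c(\omega-\omega_C)^{2\nu}$ for an integer $\nu\ge1$. Equations (D1) and (7) give $f\sim c\Delta^{-1}$ and $f_2\sim c'\Theta\Delta^{-4}$. This proves Theorem 5. ∎

### 5. A network with exponent one

We start from a complex network, a damped version of the Hermitian cusp model of Ref. [19]. Let $H_1,H_2,H_3$ be the Pauli matrices, with $H_3=\operatorname{diag}(1,-1)$, and let $H_4=I$. For $\beta\ge1$ put

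$$
K=iI+H_3,\qquad L=-\beta K^{-1}H_3,\qquad M_k=\tfrac12K^{-1}H_k .
$$

This network has full disorder. Let $b=\beta+z$. Since $\sum_kH_kYH_k=2\operatorname{Tr}(Y)I$, the solutions of Eq. (3) are $G=(u+bH_3)^{-1}K$, where the scalar $u$ satisfies

$$
iz=u+\frac12\Big(\frac1{u+b}+\frac1{u-b}\Big). \tag{D5}
$$

Moreover,

$$
r(G)=\tfrac12\|GK^{-1}\|_F^2=\tfrac12\big(|u+b|^{-2}+|u-b|^{-2}\big).
$$

At $z=i\omega$, the imaginary part of Eq. (D5) reads

$$
(1-r)\operatorname{Im}u=\frac\omega2\big(|u+b|^{-2}-|u-b|^{-2}\big). \tag{D6}
$$

If $\omega\ne0$ and $r=1$, then $|u+b|=|u-b|=1$. This is impossible because $|b|>1$. Admissible solutions are bounded, so the frequencies that admit one form an open and closed subset of $\mathbb R\setminus\{0\}$. This subset contains all large $|\omega|$. Hence no $\omega\ne0$ is critical.

For $\beta>1$ the solution $u=0$ at $z=0$ is admissible, so the spectrum avoids the whole imaginary axis. The Riesz projection for the right half-plane is then norm continuous in $\beta>1$. It vanishes for large $\beta$, because $L$ is diagonal with entries of real part $-\beta/2$. The network is therefore subcritical for every $\beta>1$.

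Let $\beta\downarrow1$. By Montel's theorem, a subsequence of the functions $G$ converges to a holomorphic solution on $\operatorname{Re}z>0$ with $r\le1$. The function $r=\frac12\|GK^{-1}\|_F^2$ is subharmonic and is less than $1$ for large $z$. The maximum principle gives $r<1$ throughout. At $z=0$ and $\beta=1$, the only solution of Eq. (D5) is $u=0$, and it has $r=1$. So the network with $\beta=1$ is critical, and its only critical frequency is $0$.

Fix $\beta=1$ and let $z=i\omega\to0$. Then $u\to0$, and Eq. (D5) becomes $iz(u^2-b^2)=u^3-u(2z+z^2)$. Hence $u^3\sim\omega$ and

$$
r=1+|u|^2+2\operatorname{Re}u^2+O(|u|^3).
$$

Since $r<1$, $u$ is asymptotic to a nonreal cube root of $\omega$, so $|\operatorname{Im}u|\sim\sqrt3\,|\operatorname{Re}u|$. The bracket in Eq. (D6) equals $-4\operatorname{Re}u+O(|u|^3)$. Therefore $1-r\sim2|\omega|/\sqrt3$, and Eq. (D1) gives $\gamma_\sigma=1$ on both sides.

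To obtain a real network, first replace $L$ by $L+iI$. Then replace each coefficient matrix $X$ by

$$
\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{pmatrix},
$$

with entrywise real and imaginary parts, and take the $J_k$ real. A fixed unitary transformation turns this matrix into $X\oplus\bar X$.

One summand is critical only at $\omega=1$ and the other only at $\omega=-1$, so the exponents are unchanged. At either frequency, the blocks of $\Phi$ that involve the noncritical summand have spectral radius less than one, by Cauchy–Schwarz as in Eq. (A3). The eigenvalue $1$ thus remains simple. This proves Lemma 1. ∎

## Appendix E: First moment in the time domain

Suppose that $C_\alpha(0)$ does not tend to infinity. Equation (A2), the continuity of $f$, and Fatou's lemma give $\int f(i\omega)\,d\omega<\infty$. The critical frequencies therefore contain no interval, so they are finite in number. Integrability also gives $\gamma_\sigma<1$ on every side. Theorems 2 and 4 yield $(\gamma_\sigma,\delta_\sigma)=(1/2,3/2)$.

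To pass to the limit in Eq. (A2), consider a small right half-disc centered at a critical point $z_C$, and put

$$
\psi(z)=\log\big(|z-z_C|^{1/2}f(z)\big).
$$

This function is subharmonic, because $\sqrt f$ is the Hilbert-space norm of a holomorphic function. It is bounded above on the boundary with $z_C$ removed.

The maximum of $f$ on the closed semicircle of radius $\rho$ is a finite semialgebraic function of $\rho$. Hence $\psi\le C\log(1/|z-z_C|)$ near $z_C$. By the Phragmén–Lindelöf principle, $\psi$ is bounded above in the half-disc.

Thus $f(\alpha+i\omega)\le C|\omega-\omega_C|^{-1/2}$ near each critical frequency, uniformly in small $\alpha$. Also $f=O(\omega^{-2})$ at infinity. Dominated convergence gives

$$
C_\alpha(\tau)\to C(\tau)=\frac1{2\pi}\int f(i\omega)\,e^{i\omega\tau}\,d\omega .
$$

On each side of each critical frequency, $f$ has a convergent Puiseux series in $\varepsilon=|\omega-\omega_C|$ with leading term $q_\sigma\varepsilon^{-1/2}$. For each of its finitely many negative powers, subtract the corresponding multiple of $\varepsilon^{-\beta}e^{-\varepsilon}$, supported on that side. Here $0<\beta\le1/2$.

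Away from the critical frequencies, $f(i\omega)$ is smooth and its derivative is $O(|\omega|^{-3})$ at infinity. The remainder is therefore integrable and of bounded variation, so its Fourier transform is $O(1/|\tau|)$. The subtracted terms have transforms

$$
\int_0^\infty\varepsilon^{-\beta}e^{-\varepsilon}e^{i(\omega_C+\sigma\varepsilon)\tau}\,d\varepsilon=\Gamma(1-\beta)\,e^{i\omega_C\tau}(1-i\sigma\tau)^{\beta-1}.
$$

As $\tau\to+\infty$, the terms with $\beta<1/2$ are $o(\tau^{-1/2})$. The term with $\beta=1/2$ is asymptotic to $\sqrt{\pi/\tau}\,e^{i(\omega_C\tau+\sigma\pi/4)}$. Since the network is real, $C$ is real and even. Taking real parts gives Eq. (10) and proves Theorem 6. ∎
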